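\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb}

\newcommand{\hi}{\operatorname{hi}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\aTop}{\textsf{Top}}
\newcommand{\aPick}{\textsf{Pick}}
\newcommand{\aIn}{\textsf{In}}
\newcommand{\aOut}{\textsf{Out}}
\newcommand{\aFree}{\textsf{Free}}
\newtheorem{clm}[theorem]{Claim}

\nolinenumbers
\hideLIPIcs

\title{EF1 Can Force Very Unequal Bundles, Even with Five Values and Three Item Types}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{EF1 Can Force Very Unequal Bundles}
\authorrunning{Claude}
\ccsdesc{Theory of computation~Algorithmic game theory}
\keywords{Fair division, EF1, nonmonotone valuations, trilean valuations, balanced allocations}

\begin{document}
\maketitle

\begin{abstract}
Bhaskar, Kumar, Pandit, and Rakshitha approach envy-freeness up to one item (EF1) for nonmonotone valuations in two ways: they limit the number of values that a bundle can take, and they group the items into types. We ask how far either approach can go if the bundles should also have similar sizes. One good and one chore already force two bundle sizes to differ by two. We show that EF1 can force a difference linear in the number of items.

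For every $n \ge 5$ we give an instance with $n$ agents and $n$ items that has EF1 allocations, all of which give some agent at least $\lfloor (n-1)/2 \rfloor$ items. It uses five values, three item types, and two distinct valuations. For instances with no more items than agents, lowering any one of these three numbers guarantees an EF1 allocation with at most three items per bundle. With six values and $n \ge 30$, one agent can be forced to take all but six of the $n$ items.

For identical agents, we strengthen the existence theorem for trilean valuations: for any numbers of agents and items, some EF1 allocation has bundle sizes differing by at most two, which is optimal. With $2k+1$ values, however, identical agents may need a difference of $k+1$. Our upper bounds also prove EF1 existence for nonidentical agents in two settings: arbitrary valuations over two item types, and valuations with at most four values when there are no more items than agents.
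\end{abstract}

\section{Introduction}

When courses, shifts, or household tasks are shared out, the recipients care both about what they get and about how much of it they get. The first concern is usually captured by \emph{envy-freeness up to one item} (EF1)~\cite{Budish,LMMS}: whenever one agent prefers another's bundle to her own, deleting a single item from one of the two bundles must end that preference. The second is captured by the \emph{imbalance} of an allocation, the difference between the largest and smallest bundle sizes. An allocation with imbalance at most one is \emph{balanced}.

For additive goods, round-robin meets both requirements. Once goods and chores are mixed, they can conflict. If two agents share an item of value $1$ and an item of value $-1$, then EF1 is possible only when one agent takes both. This example, with imbalance two, motivated the weaker notion EF[1,1], which deletes an item from \emph{each} of the two bundles~\cite{SHS}. Balanced EF[1,1] allocations are now known to exist for arbitrary valuations, provided that the agents are identical or their number is a prime power~\cite{CDDS}. Since the two notions differ by a single deletion, one might expect that a little slack in the bundle sizes is enough to recover EF1.

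The classes studied by Bhaskar, Kumar, Pandit, and Rakshitha~\cite{BKPR} are a natural place to test this. They prove that EF1 allocations exist for identical \emph{trilean} valuations, which take three values, and suggest reaching general valuations by admitting one more value at a time. They also study items that come in types, with \emph{separable single-peaked} valuations. Their three-agent algorithm for this class divides every type almost evenly.

In this paper, we show that nearly even divisions survive for very few values or types, and then fail badly. We write $n$ for the number of agents and $m$ for the number of items. Table~\ref{tab:results} collects the bounds.

\emph{Firstly}, we give an instance with $m=n$ in which every EF1 allocation has a bundle with about half of the items (Theorem~\ref{thm:five}). It has five values, three item types, and two distinct valuations. With a sixth value, all but six of the items can be forced into one bundle (Theorem~\ref{thm:six}). In both instances, any allocation of one item to each agent is EF[1,1]. Thus the second deletion can make the difference between imbalance $0$ and imbalance $m-6$.

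\emph{Secondly}, we show that the five-valued instance is minimal in each of its three parameters. If $m \le n$ and every valuation takes at most four values, then bundles of two items suffice (Theorem~\ref{thm:four}). In particular, the question of Bhaskar et al.\ on nonidentical trilean valuations has a positive answer for $m \le n$. If $m \le n$ and the agents share one five-valued valuation, then bundles of three items suffice (Proposition~\ref{prop:fiveid}). If there are only two item types, then for all $m$ and $n$ both types can be divided evenly, with no separability or single-peakedness assumption (Theorem~\ref{thm:two}).

\emph{Thirdly}, we consider identical agents. We strengthen the trilean theorem of~\cite{BKPR} by showing that imbalance at most two is always achievable (Theorem~\ref{thm:trilean}). The proof uses the balanced EF[1,1] theorem of~\cite{CDDS}. No extension to arbitrarily many values can keep a constant bound, since $2k+1$ values can force imbalance $k+1$ (Theorem~\ref{thm:identical}). In terms of the number of items, this is $\Omega(\log m/\log\log m)$.

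\begin{table}[ht]
\centering
\caption{Worst-case imbalance of the most balanced EF1 allocation. The upper bounds include the existence of such an allocation. The lower bounds hold on instances that have one.}
\label{tab:results}
\begin{tabular}{lllll}
\hline
Agents & Valuations & Range & Imbalance & Reference \\
\hline
nonidentical & 4 values & $m \le n$ & $2$ & Theorem~\ref{thm:four} \\
nonidentical & 2 item types & all $m,n$ & $2$ & Theorem~\ref{thm:two} \\
two valuations & 5 values, 3 item types & $m=n\ge 5$ & $\ge \lfloor (m-1)/2\rfloor$ & Theorem~\ref{thm:five} \\
three valuations & 6 values & $m=n \ge 30$ & $\ge m-6$ & Theorem~\ref{thm:six} \\
\hline
identical & 3 values & all $m,n$ & $2$ & Theorem~\ref{thm:trilean} \\
identical & 5 values & $m \le n$ & $3$ & Prop.~\ref{prop:fiveid}, Thm.~\ref{thm:identical} \\
identical & $2k+1$ values & $m=n$ & $\ge k+1$ & Theorem~\ref{thm:identical} \\
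\hline
\end{tabular}
\end{table}

\section{Related Work}

Without restrictions on bundle sizes, EF1 allocations exist for monotone goods~\cite{LMMS}, additive goods and chores~\cite{ACIW}, and doubly monotone valuations~\cite{BSV}. B\'erczi et al.~\cite{BBB} cover two agents with arbitrary valuations, and any number of agents with values in $\{0,1\}$. Bhaskar et al.~\cite{BKPR} add the values $\{0,-1\}$, and Shah and Verma~\cite{SV} study two-valued preferences without normalisation. For valuations that are all nonnegative or all nonpositive, existence is known for identical agents~\cite{HHSY} and for three agents~\cite{BLV}. The latter paper also separates EF1 from EF[1,1] for four identical agents, when bundles must be intervals of a path.

Balanced EF1 allocations exist for two agents with monotone valuations~\cite{KSV}. Shoshan, Hazon, and Segal-Halevi~\cite{SHS} introduce EF[1,1] to handle goods and chores under capacity constraints. The work closest to ours is that of Cookson, de Raaij, Dupr\'e la Tour, and Shah~\cite{CDDS}, who prove the existence results for balanced EF[1,1] quoted above.\footnote{An online addendum to~\cite{CDDS} announces further results. We use, and compare with, only the paper itself.} They also give lower bounds for a different fairness notion, based on swapping items. For EF1, we know of no earlier lower bound on the imbalance that exceeds the value two given by one good and one chore.

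Instances with two item types have been studied for additive goods~\cite{GMV} and additive chores~\cite{ALRS}, where the stronger notion EFX can be achieved. Our result for two types gives only EF1, but allows arbitrary valuations.

\section{Preliminaries}

\paragraph*{Instances and allocations}
There is a set $N$ of $n$ agents and a set $M$ of $m$ items. Agent $i$ has a valuation $v_i : 2^M \to \mathbb{R}$ with $v_i(\emptyset)=0$. We write $v_i(x)$ for $v_i(\{x\})$, and omit the subscript when the agents are identical. An allocation $A=(A_1,\dots,A_n)$ partitions \emph{all} of $M$ into possibly empty bundles. Its imbalance is $\max_i |A_i| - \min_i |A_i|$. If $m \le n$ and some bundle has two or more items, then another bundle is empty, so the imbalance is the size of the largest bundle.

\paragraph*{Values and types}
A valuation is \emph{$k$-valued} if it takes at most $k$ distinct values, counting the value of the empty set. Trilean valuations are $3$-valued. An instance has $t$ \emph{item types} if $M$ can be partitioned into $M_1,\dots,M_t$ so that each $v_i(S)$ depends only on the numbers $|S \cap M_1|,\dots,|S \cap M_t|$.

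\paragraph*{EF1 and violations}
An allocation is EF1 if $v_i(A_i)<v_i(A_j)$ implies that $v_i(A_i \setminus\{x\}) \ge v_i(A_j\setminus\{x\})$ for some $x \in A_i \cup A_j$. As in~\cite{BKPR}, a \emph{child} of $S$ is a set obtained by deleting one item from $S$, and we call $S$ a \emph{parent} of that set. Let $\hi_i(S)$ and $\lo_i(S)$ be the largest and smallest values of $v_i$ among $S$ and its children. Since bundles are disjoint, a deletion changes only one of them. Hence the EF1 condition fails for the ordered pair $(i,j)$ exactly when
\begin{equation}
\hi_i(A_i) < v_i(A_j) \qquad\text{and}\qquad v_i(A_i) < \lo_i(A_j).
\label{eq:viol}
\end{equation}
We then say that $i$ has a \emph{violation} towards $A_j$. We often use the fact that $\lo_i(S) \le 0 \le \hi_i(S)$ whenever $|S| \le 1$.

\paragraph*{One good and one chore}
The additive example from the introduction has identical agents, three values, two item types, and $m=n=2$. It shows that the bound of two in Theorems~\ref{thm:trilean}, \ref{thm:four} and~\ref{thm:two} cannot be lowered.

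\section{Nearly Balanced EF1 Allocations for Few Values}

\subsection{Identical Trilean Valuations}

\begin{theorem}
Every instance with identical $3$-valued valuations has an EF1 allocation with imbalance at most two.
\label{thm:trilean}
\end{theorem}

We use the following result, which does not require the empty set to have value zero.

\begin{theorem}[{Cookson, de Raaij, Dupr\'e la Tour, and Shah~\cite[Theorem 2]{CDDS}}]
For every $n$, every finite set $M$, and every function $u: 2^M \to \mathbb{R}$, there is a balanced allocation $A$ with the following property. For all agents $i$ and $j$, there are a set $S$, equal to $A_i$ or a child of $A_i$, and a set $T$, equal to $A_j$ or a child of $A_j$, such that $u(S) \ge u(T)$.
\label{thm:cdds}
\end{theorem}

Only comparisons between values matter, so in this subsection we rename the values $-1$, $0$ and $1$ in increasing order. The empty set may have any of the three. Call a set $S$ \emph{wide} if $\lo(S)=-1$ and $\hi(S)=1$. This slightly enlarges the class of favourable sets of~\cite{BKPR}, and we use it in the same way. By~\eqref{eq:viol}, a wide bundle takes part in no violation. We may therefore give it to an agent and continue with the remaining agents and items.

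The main observation is that, when wide sets of the relevant sizes are absent, ties at the middle value can be broken so that Theorem~\ref{thm:cdds} yields EF1.

\begin{lemma}
Let $m=qn+r$ with $0 \le r<n$. Suppose that there is no wide set of size $q+1$ and, if $r \ge 2$, none of size $q+2$. Then a balanced EF1 allocation exists.
\label{lem:ties}
\end{lemma}

\begin{proof}
Let $D=\{q-1\}$ if $r \le 1$, and $D=\{q-1,q\}$ otherwise. A set $B$ with $|B| \in D$ cannot have both a parent of value $-1$ and a parent of value $1$, since their union would be a wide set of size $|B|+2$. We may therefore define
\[
u(B)=\begin{cases}
-1/2 & \text{if $|B|\in D$, $v(B)=0$, and $B$ has a parent of value $-1$,}\\
1/2 & \text{if $|B|\in D$, $v(B)=0$, and $B$ has a parent of value $1$,}\\
v(B) & \text{otherwise.}
\end{cases}
\]
Note that $u(S) \ge u(T)$ implies $v(S) \ge v(T)$.

Let $A$ be the allocation given by Theorem~\ref{thm:cdds} for $u$. Suppose that, under $v$, agent $i$ has a violation towards $A_j$, and take $S$ and $T$ as in that theorem. Then
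\[
v(A_i) < v(T) \le v(S) < v(A_j).
\]
Hence $v(A_i)=-1$, $v(A_j)=1$, and $S$ and $T$ are children of value $0$. Now $u(S) \le 0$, strictly if $|S| \in D$. Likewise $u(T) \ge 0$, strictly if $|T| \in D$. If $r \ge 2$, both sizes lie in $D$. If $r \le 1$, at most one bundle has $q+1$ items, so at least one of the two sizes lies in $D$. In either case $u(S)<u(T)$, a contradiction.
\end{proof}

It remains to remove wide sets without letting the average bundle size drift.

\begin{clm}
Let $p \ge 0$ be an integer with $pn \le m \le (p+1)n$. If there is no wide set of size $p+1$, then some EF1 allocation has all bundle sizes in $\{p,p+1,p+2\}$.
\label{clm:window}
\end{clm}

\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. Let $n \ge 2$ and $e=m-pn$. Suppose that $e \ge 2$ and there is a wide set of size $p+2$. Give it to an agent. The remaining instance has $p(n-1)+(e-2)$ items, with $0 \le e-2 \le n-1$, and still has no wide set of size $p+1$. So the induction hypothesis applies.

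Otherwise, Lemma~\ref{lem:ties} applies, with $(q,r)=(p,e)$ if $e<n$ and with $(q,r)=(p+1,0)$ if $e=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trilean}]
Let $p=\lfloor m/n \rfloor$. When $n'$ agents and $m'$ items remain, let $e=m'-pn'$. Initially $0 \le e<n'$. As long as $e \ge 1$ and the remaining items contain a wide set of size $p+1$, give such a set to an agent. Each step lowers both $e$ and $n'$ by one, so $0 \le e<n'$ continues to hold.

If we stop with $e \ge 1$, then Claim~\ref{clm:window} completes the allocation, and all sizes lie in $\{p,p+1,p+2\}$.

Suppose that we stop with $e=0$. If $p=0$, no items remain and we are done. Otherwise, give out wide sets of size $p$ as long as one exists and $n' \ge 2$. This preserves $m'=pn'$. If one agent remains, she takes the last $p$ items. If several remain, we apply Claim~\ref{clm:window} with $p-1$ in place of $p$. In both cases all sizes lie in $\{p-1,p,p+1\}$.
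\end{proof}

\subsection{Nonidentical Valuations with Four Values}

We next allow the agents to differ, and assume that $m \le n$. Different agents may use different sets of values.

\begin{theorem}
If $m \le n$ and every valuation is $4$-valued, then Algorithm FourValuedEF1 returns an EF1 allocation in which every bundle has at most two items. It runs in polynomial time and queries only the values of single items.
\label{thm:four}
\end{theorem}

Call an agent \emph{capped} if her valuation takes at most one positive value. Every other agent has at most one negative value. Thus a capped agent has reached her maximum as soon as she has one positive item. For an uncapped agent, any negative item attains her minimum.

The algorithm first hands out single items through two matchings, and then gives each leftover item to a different agent. The decomposition of the second matching along alternating paths is standard; see~\cite{AS} for its use in fair division.

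\begin{algorithm}[ht]
\caption{FourValuedEF1}
\begin{algorithmic}[1]
\REQUIRE An instance with $4$-valued valuations and $m \le n$.
\ENSURE An EF1 allocation with at most two items per bundle.
\STATE Find a maximal matching of capped agents to items that they value positively. Let \aTop{} be the matched agents, \aPick{} the other capped agents, and $R$ the unmatched items.
\STATE Join an uncapped agent $i$ to $x \in R$ if $v_i(x) \ge 0$. Among the matchings of maximum cardinality in this graph, let $\mu$ maximise $\sum_i v_i(\mu(i))$.
\STATE Give every matched item to its agent. Let $C \subseteq R$ be the leftover items.
\STATE Let $Y \supseteq C$ be the items reachable from $C$ by $\mu$-alternating paths.
\STATE Partition the uncapped agents into \aIn{} (matched into $Y$), \aOut{} (matched into $R \setminus Y$), and \aFree{} (unmatched).
\STATE Order \aOut{} so that $v_i(\mu(i)) \ge v_i(\mu(j))$ whenever $i$ precedes $j$. \label{line:order}
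\STATE List the agents of \aTop, \aPick, \aOut, \aFree, in this order. Call the first $|C|$ of them \emph{served}.
\STATE Let each served agent of \aPick{} in turn take her favourite remaining item of $C$.
\STATE Give one remaining item of $C$ to each other served agent.
\RETURN the allocation.
\end{algorithmic}
\end{algorithm}

\begin{clm}
The sets computed by the algorithm have the following properties.
\begin{enumerate}
\item If $i \in \aPick$, then $v_i(x) \le 0$ for all $x \in R$.
\item If $i \in \aIn$, then $v_i(x) \le v_i(\mu(i))$ for all $x \in C$.
\item If $i \in \aOut \cup \aFree$, then $v_i(x)<0$ for all $x \in Y$.
\item The order in Line~\ref{line:order} exists, and the list contains at least $|C|$ agents.
\end{enumerate}
\label{clm:sets}
\end{clm}

\begin{proof}
The first property holds because the first matching is maximal. If the second failed, matching $i$ to $x$ would increase the total value of $\mu$ and keep its cardinality.

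For the third, suppose that $i$ is joined to some $x \in Y$. If $i$ is unmatched, an alternating path from $C$ to $x$ extends to an augmenting path, which is impossible. If $i$ is matched, then $\mu(i)$ is reachable from $C$, so $i \in \aIn$.

For the fourth, consider a cycle of agents in \aOut, each strictly preferring the item of the next to her own. Rotating the items along it would increase the total value of $\mu$. So there is no such cycle, and the order exists. Finally, $m=|\aTop|+|\aIn|+|\aOut|+|C|$ and $m \le n$ give $|C| \le |\aPick|+|\aFree|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
The bounds on bundle sizes, queries and running time are immediate. Every two-item bundle belongs to an agent in $\aTop \cup \aOut$, and has a child $\{x\}$ with $x \in C$. We check that no agent $i$ has a violation, using Claim~\ref{clm:sets}.

\paragraph*{Agents in \aTop}
The value $\hi_i(A_i)$ is positive, so it is the maximum of $v_i$.

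\paragraph*{Agents in \aPick}
If $i$ is not served, then $v_i(A_i)=0$ and every bundle $T$ has $\lo_i(T) \le 0$. Suppose that $i$ is served. Then so is every agent in \aTop. Hence every bundle $T$ with at most one item is contained in $R$, and $v_i(T) \le 0 \le \hi_i(A_i)$. Every two-item bundle $T$ contains an item of $C$ that was available when $i$ chose, so $\lo_i(T) \le v_i(A_i)$.

\paragraph*{Agents in \aIn}
Here $A_i=\{\mu(i)\}$ has nonnegative value and is worth at least as much as any item of $C$. So $\lo_i(T) \le v_i(A_i)$ for every bundle $T$.

\paragraph*{Agents in $\aOut \cup \aFree$}
Every item of $C$ is negative for $i$, and so attains the minimum of $v_i$. Hence $i$ has no violation towards a two-item bundle. If $v_i(A_i) \ge 0$, she has none towards a smaller bundle either. If $v_i(A_i)<0$, then $i$ is served, and so is every agent in \aTop. A bundle with at most one item is then contained in $Y$, or is $\{\mu(j)\}$ for an unserved $j \in \aOut$. In the first case its value to $i$ is at most $0 \le \hi_i(A_i)$. In the second case $i$ belongs to \aOut{} and precedes $j$, so $v_i(\mu(j)) \le v_i(\mu(i)) \le \hi_i(A_i)$.
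\end{proof}

\subsection{Identical Valuations with Five Values}

For identical agents, a fifth value costs only one more item per bundle.

\begin{proposition}
If $m \le n$ and the agents have identical $5$-valued valuations, then there is an EF1 allocation in which every bundle has at most three items.
\label{prop:fiveid}
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:four} uses only that each agent has at most one positive or at most one negative value. We may thus assume that there are two of each, and rename the values $-2,\dots,2$.

Repeatedly remove a triple that has a child of value $2$ and a child of value $-2$, and make it a bundle. These bundles take part in no violation. Among the remaining items, let $G$ be those of positive value and $C$ those of negative value, and let $p=\min\{|G|,|C|\}$. Pair the $p$ best items of $G$ with the $p$ worst items of $C$, so that as few pairs as possible have value $\pm 2$. Make each pair a bundle, and each other remaining item a bundle. There are at most $m \le n$ bundles, and any further agents receive nothing.

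Suppose that two of the pairs satisfy $v(\{g,c\})=2$ and $v(\{g',c'\})=-2$, where $g,g' \in G$. Each of $\{g,c'\}$ and $\{g',c\}$ shares an item with both pairs. If either had value $\pm 2$, there would be another triple to remove. So exchanging $c$ and $c'$ would improve the pairing. Hence the values $2$ and $-2$ do not both occur among the pairs.

Every bundle $S$ has $\lo(S) \le 0 \le \hi(S)$. A violation of the owner of $S$ towards $T$ therefore requires
\[
v(S)<\lo(T)\le 0 \le \hi(S)<v(T).
\]
The two bundles cannot both be singletons, since the unpaired items do not include both signs. If $S$ is a singleton and $T$ a pair, then $\lo(T) \le v(S)$ by the choice of the paired items. Similarly, if $S$ is a pair and $T$ a singleton, then $\hi(S) \ge v(T)$. If both are pairs, then $\lo(T) \le -1$ and $\hi(S) \ge 1$. This gives $v(S)=-2$ and $v(T)=2$, which we have excluded.
\end{proof}

\section{Two Types of Items}

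We now limit the number of types instead of the number of values. The valuations may depend on the two counts in any way.

\begin{theorem}
Every instance with two item types $M_1$ and $M_2$ has an EF1 allocation in which each agent receives $\lfloor |M_j|/n \rfloor$ or $\lceil |M_j|/n \rceil$ items of type $j$, for $j=1,2$. In particular, its imbalance is at most two.
\label{thm:two}
\end{theorem}

Write $|M_1|=q_1n+r$ and $|M_2|=q_2n+s$, with $0 \le r,s<n$. For $a,b \in \{0,1\}$, a bundle is of \emph{kind} $ab$ if it has $q_1+a$ items of type $1$ and $q_2+b$ items of type $2$. There is no violation between bundles of the same kind. Nor is there one between kinds that differ in one coordinate, since the larger bundle has a child of the smaller kind. This proves the theorem if $r=0$ or $s=0$, so assume that $r,s \ge 1$.

The remaining pairs of kinds are $\{00,11\}$ and $\{10,01\}$, which we call \emph{opposite}. An agent \emph{rejects} a kind if, holding a bundle of that kind, she would satisfy~\eqref{eq:viol} with respect to a bundle of the opposite kind.

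\begin{clm}
Each agent rejects at most one kind.
\label{clm:reject}
\end{clm}

\begin{proof}
Let $f_{ab}$ be her value for kind $ab$. If she rejects $00$, then $f_{00}$ is smaller than both $f_{10}$ and $f_{01}$, as these are values of children of $11$. If she rejects $11$, then $f_{00}$ is larger than both. Kind $00$ is a child of both $10$ and $01$. So rejecting $10$ implies $f_{10}<f_{00}<f_{01}$, and rejecting $01$ implies $f_{01}<f_{00}<f_{10}$. No two of these four conditions can hold together.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For each integer $t$ with $\max\{0,r+s-n\} \le t \le \min\{r,s\}$, the items can be partitioned into $n$ bundles with the following numbers of each kind:
\[
n_{00}(t)=n-r-s+t,\quad n_{10}(t)=r-t,\quad n_{01}(t)=s-t,\quad n_{11}(t)=t .
\]
Let $\rho_K$ be the number of agents who reject kind $K$. Call $K$ \emph{overloaded} at $t$ if its opposite kind occurs and $\rho_K+n_K(t)>n$.

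Suppose that no kind is overloaded at $t$. Allow an agent to take a bundle unless she rejects its kind and the opposite kind occurs. By Claim~\ref{clm:reject}, every agent is allowed some bundle in any collection that contains two different kinds. A collection of bundles of a single kind $K$ is allowed to at least $n_K(t)$ agents. Hall's theorem then gives an assignment of the bundles with no violation.

It remains to find such a $t$. At the smallest $t$, one of the kinds $00$ and $11$ does not occur, so neither is overloaded. Likewise, neither $10$ nor $01$ is overloaded at the largest $t$. Now take the largest $t$ at which neither $00$ nor $11$ is overloaded, and suppose that $K \in \{10,01\}$ is overloaded there. Then $t+1$ is in the allowed range, and some $L \in \{00,11\}$ is overloaded at $t+1$. Hence
\[
2n+2 \le (\rho_K+\rho_L)+\bigl(n_K(t)+n_L(t)+1\bigr) \le n+(n+1),
\]
a contradiction.
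\end{proof}

\section{Non-existence of Nearly Balanced EF1 Allocations}

\subsection{Five Values and Three Types}

We now allow a fifth value, a third type, and a second valuation at the same time.

\begin{theorem}
For every $n \ge 5$ there is an instance with $n$ agents, $n$ items of three types, and two distinct valuations with values in $\{-2,\dots,2\}$, such that EF1 allocations exist and each of them has a bundle with at least $\lfloor (n-1)/2 \rfloor$ items.
\label{thm:five}
\end{theorem}

There are two special items $g$ and $h$, and $n-2$ interchangeable \emph{chores}. Let $s=\lfloor (n-1)/2 \rfloor$. The agents form a group $P$ of size $n-s \ge 3$ and a group $Q$ of size $s \ge 2$. The value of a bundle depends only on which types it contains:
\[
\begin{array}{c|ccccc}
 & \text{empty} & \text{chores only} & g \text{ only} & g \text{ and chores only} & \text{contains } h\\
\hline
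P & 0 & -1 & 1 & -2 & 2\\
Q & 0 & -2 & -1 & -1 & 2
\end{array}
\]
The two groups disagree about where $g$ should go. While some agent of $P$ holds only chores, $g$ cannot stand alone. Nobody can hold $g$ with chores but without $h$. So $g$ must join $h$, and this is unacceptable while some agent of $Q$ holds only chores. One of the groups must therefore be relieved of its chores, and only the owner of $h$ can take them.

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Giving all items to one agent is EF1, since $M$ has value $2$ and $M \setminus \{h\}$ has negative value for everyone.

Now consider any EF1 allocation, and let $H$ and $G$ be the bundles containing $h$ and $g$. Call a nonempty bundle \emph{plain} if it consists only of chores. We first note that
\begin{equation}
\text{if some bundle is empty, then every plain bundle has exactly one item.}
\label{eq:plain}
\end{equation}
Indeed, a larger plain bundle and all its children have negative value, so its owner would have a violation towards the empty bundle. There are three cases.

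\paragraph*{Case 1: $G=H$}
For $i \in Q$ we have $v_i(H)=2$ and $\lo_i(H)=-1$. A plain bundle $S$ has $v_i(S)=-2$ and $\hi_i(S) \le 0$. By~\eqref{eq:viol}, no agent of $Q$ holds a plain bundle. Since $|Q| \ge 2$, some bundle is empty. By~\eqref{eq:plain}, at most $|P|$ items lie outside $H$, so $|H| \ge s$.

\paragraph*{Case 2: $G=\{g\}$}
For $i \in P$ we have $v_i(G)=1$ and $\lo_i(G)=0$. A plain bundle $S$ has $v_i(S)=-1$ and $\hi_i(S) \le 0$. So no agent of $P$ holds a plain bundle. Since $|P| \ge 3$, some bundle is empty. By~\eqref{eq:plain}, at most $|Q|+1$ items lie outside $H$, so $|H| \ge n-s-1 \ge s$.

\paragraph*{Case 3: $G \ne H$ and $|G| \ge 2$}
Since $m=n$, some bundle is empty. Let $i$ own $G$. If $i \in Q$, then $v_i(G)=\hi_i(G)=-1$, and she has a violation towards the empty bundle. If $i \in P$, then $v_i(G)=-2$ and $\hi_i(G) \le 1$. Also $v_i(H)=2$, and $\lo_i(H) \ge -1$ because $g \notin H$. So she has a violation towards $H$. Thus this case does not occur.
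\end{proof}

In this instance, adding $h$ never lowers a value and adding a chore never raises one. The valuations fail to be doubly monotone only because of the single item $g$. They are also monotone, and hence single-peaked, in the count of each type when the other counts are fixed. So, once separability is dropped, this coordinatewise property does not allow the types to be divided almost evenly.

\subsection{Six Values}

A sixth value lets each agent play the roles of both $P$ and $Q$.

\begin{theorem}
For every $n \ge 30$ there is an instance with $n$ agents, $n$ items, and three distinct valuations with values in $\{-3,\dots,2\}$, such that EF1 allocations exist and each of them has a bundle with at least $n-6$ items.
\label{thm:six}
\end{theorem}

\begin{proof}
There are special items $h,g_1,g_2,g_3$ and $n-4$ ordinary items. The agents form three groups, each of size at least $10$. For an agent in group $a$, every set containing $h$ has value $2$. A nonempty set $S$ without $h$ has value
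\[
\begin{array}{c|ccc}
 & |S|=1 & |S|=2 & |S| \ge 3\\
\hline
g_a \in S & 1 & -3 & -1\\
g_a \notin S & -2 & -1 & -1
\end{array}
\]
As before, giving all items to one agent is EF1.

Consider any EF1 allocation, and let $H$ be the bundle containing $h$. Some bundle is empty. Otherwise all bundles would be singletons, and the owner of an ordinary item would have a violation towards $H=\{h\}$.

Call an agent of group $a$ \emph{burdened} if her bundle is nonempty and contains neither $h$ nor $g_a$. To avoid a violation towards the empty bundle, every agent $i$ needs $\hi_i(A_i) \ge 0$. Hence a burdened agent holds exactly one item, and every bundle other than $H$ has at most two items. Apart from $H$, at most three nonempty bundles belong to agents who are not burdened. It therefore suffices to show that no agent is burdened.

A burdened agent $i$ of group $a$ has $v_i(A_i)=-2$ and $\hi_i(A_i)=0$. To avoid a violation towards $H$, she needs $v_i(H \setminus \{h\}) \le -2$. That is,
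\begin{equation}
H \setminus\{h\} \text{ is a single item other than $g_a$, or a pair containing $g_a$.}
\label{eq:burden}
\end{equation}
Suppose that some agent is burdened. Then $|H| \le 3$, so burdened agents hold at least $n-9$ items, one each. Thus every group has a burdened agent, and~\eqref{eq:burden} holds for $a=1,2,3$. A pair cannot contain all of $g_1,g_2,g_3$. So $H$ consists of $h$ and one ordinary item, and $\lo_i(H)=-2$ for every agent $i$.

Let $G$ be the bundle containing $g_1$. If $G=\{g_1\}$, a burdened agent of group $1$ has a violation towards $G$. Otherwise, the owner $i$ of $G$ is not burdened, so $G$ is a pair containing the special item of her group. Then $v_i(G)=-3<\lo_i(H)$ and $\hi_i(G)=1<v_i(H)$, which is again a violation.
\end{proof}

\subsection{Identical Valuations}

Finally, we show that disagreement among the agents is not needed to force unbounded imbalance, if the number of values may grow.

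\begin{theorem}
For every $k \ge 1$ there is a valuation on $m=1+k+\dots+k^k$ items, with values in $\{-k,\dots,k\}$, that has the following properties. For any number of agents with this valuation, every EF1 allocation has a bundle with at least $k+1$ items. For $n \ge m$ agents, EF1 allocations exist, and each has imbalance at least $k+1$.
\label{thm:identical}
\end{theorem}

Since $m \le 2k^k$, the imbalance is $\Omega(\log m/\log\log m)$. For $n \ge m$, the bound $k+1$ is optimal when $k=1$ and $k=2$, by Theorem~\ref{thm:trilean} and Proposition~\ref{prop:fiveid}.

There are $k+1$ types, numbered $0,\dots,k$, with $k^{k-j}$ items of type $j$. The \emph{leader} $\ell(S)$ of a nonempty set $S$ is the largest type that occurs in it. Let $v(\emptyset)=0$, and for nonempty $S$ let
\[
v(S)=\begin{cases}
-1 & \text{if } \ell(S)=0,\\
1 & \text{if } \ell(S) \ge 1 \text{ and } |S|=1,\\
-\ell(S) & \text{if } \ell(S) \ge 1 \text{ and } 2 \le |S| \le \ell(S),\\
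\min\{\ell(S)+1,\,k\} & \text{if } \ell(S) \ge 1 \text{ and } |S|>\ell(S).
\end{cases}
\]
Each type is too numerous to be hidden in small bundles with larger leaders. Each type in turn then forces a larger bundle than the previous one.

\begin{clm}
If every bundle of an allocation has at most $k$ items, then every type is the leader of some bundle.
\label{clm:leader}
\end{clm}

\begin{proof}
At most $\sum_{a>j}k^{k-a}$ bundles have a leader larger than $j$, and each contains at most $k-1$ items of type $j$. Together they contain at most $(k-1)\sum_{a>j}k^{k-a}=k^{k-j}-1$ such items. So some item of type $j$ lies in a bundle with leader $j$.
\end{proof}

\begin{clm}
Suppose that an EF1 allocation contains bundles $S_0,\dots,S_k$ with $\ell(S_j)=j$. Then $|S_j|>j$ for $j=1,\dots,k$.
\label{clm:ladder}
\end{clm}

\begin{proof}
We have $v(S_0)=-1$ and $\hi(S_0) \le 0$. A singleton $S_j$ with $j \ge 1$ would have $v(S_j)=1$ and $\lo(S_j)=0$, giving the owner of $S_0$ a violation. So $|S_j| \ge 2$ for all $j \ge 1$, which settles $j=1$.

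Now let $2 \le j \le k$, assume that $|S_{j-1}|>j-1$, and suppose that $|S_j| \le j$. Then $v(S_{j-1})=j$ and $v(S_j)=-j$. Every nonempty subset of $S_{j-1}$ has leader at most $j-1$, so
\[
\lo(S_{j-1}) \ge -(j-1) > v(S_j).
\]
By the definition of $v$, every set $T$ satisfies $v(T) \le |T|$. The children of $S_j$ have at most $j-1$ items, so
\[
\hi(S_j) \le j-1 < v(S_{j-1}).
\]
Thus the owner of $S_j$ has a violation towards $S_{j-1}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identical}]
If an EF1 allocation had at most $k$ items in every bundle, Claims~\ref{clm:leader} and~\ref{clm:ladder} would give a bundle $S_k$ with more than $k$ items. This proves the first statement, and with it the bound on the imbalance for $n \ge m$.

For existence, let $n \ge m$. Form one bundle from all items of type $0$ and one item of type $1$. It has positive value and a child of value $-1$. Make every other item a singleton, of value $1$, and leave the remaining agents with nothing. Every bundle $S$ now has $\lo(S) \le 0 \le v(S)$, so there is no violation.
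\end{proof}

\section{Conclusion}

EF1 is compatible with nearly equal bundle sizes for identical trilean valuations, for two item types, and for four values when $m \le n$. Just beyond these classes, it can require a constant fraction of all items to go to one agent. Consequently, an extension of the results of~\cite{BKPR} to nonidentical five-valued valuations, or to nonseparable valuations over three types, must sometimes build bundles far larger than the average. No general method can start from a balanced allocation and reach EF1 by changing a bounded number of items per agent, even when the agents are identical.

Three questions remain. Our proofs do not decide whether nonidentical trilean valuations admit EF1 allocations when $m>n$, with or without a bound on the imbalance. For identical $(2k+1)$-valued valuations with $m \le n$, we do not know whether bundles of $k+1$ items suffice when $k \ge 3$. Finally, we do not know whether identical agents can be forced into an imbalance polynomial in $m$.

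\begin{thebibliography}{99}

\bibitem{AS}
E.~Aigner-Horev and E.~Segal-Halevi.
Envy-free matchings in bipartite graphs and their applications to fair division.
\emph{Information Sciences}, 587, 2022.

\bibitem{ACIW}
H.~Aziz, I.~Caragiannis, A.~Igarashi, and T.~Walsh.
Fair allocation of indivisible goods and chores.
\emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.

\bibitem{ALRS}
H.~Aziz, J.~Lindsay, A.~Ritossa, and M.~Suzuki.
Fair allocation of two types of chores.
In \emph{AAMAS}, 2023.

\bibitem{BBB}
K.~B\'erczi, E.~R. B\'erczi-Kov\'acs, E.~Boros, F.~T. Gedefa, N.~Kamiyama, T.~Kavitha, Y.~Kobayashi, and K.~Makino.
Envy-free relaxations for goods, chores, and mixed items.
arXiv:2006.04428, 2020.

\bibitem{BKPR}
U.~Bhaskar, G.~Kumar, Y.~Pandit, and Rakshitha.
EF1 allocations for identical trilean and separable single-peaked valuations.
arXiv:2411.19881, 2024.

\bibitem{BSV}
U.~Bhaskar, A.~R. Sricharan, and R.~Vaish.
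On approximate envy-freeness for indivisible chores and mixed resources.
In \emph{APPROX/RANDOM}, 2021.

\bibitem{BLV}
V.~Bil\`o, M.~Loebl, and C.~Vinci.
Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations.
arXiv:2503.05695. Preliminary version in \emph{AAAI}, 2026.

\bibitem{Budish}
E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\emph{Journal of Political Economy}, 119(6), 2011.

\bibitem{CDDS}
B.~Cookson, J.~de Raaij, M.~Dupr\'e la Tour, and N.~Shah.
Balanced fair division.
arXiv:2612.29275, 2026.

\bibitem{GMV}
P.~Gorantla, K.~Marwaha, and S.~Velusamy.
Fair allocation of a multiset of indivisible items.
In \emph{SODA}, 2023.

\bibitem{HHSY}
H.~Hosseini, Vishwa Prakash HV, A.~Sethia, and J.~Yadav.
The landscape of almost equitable allocations.
arXiv:2511.07395, 2025.

\bibitem{KSV}
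M.~Kyropoulou, W.~Suksompong, and A.~A. Voudouris.
Almost envy-freeness in group resource allocation.
\emph{Theoretical Computer Science}, 841, 2020.

\bibitem{LMMS}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods.
In \emph{EC}, 2004.

\bibitem{SV}
N.~Shah and P.~Verma.
Fair division under Boolean valuations: Beyond normalization.
arXiv:2608.29497, 2026.

\bibitem{SHS}
H.~Shoshan, N.~Hazon, and E.~Segal-Halevi.
Efficient nearly-fair division with capacity constraints.
In \emph{AAMAS}, 2023.

\end{thebibliography}

\end{document}
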